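# The Probability of D-Separation in Random DAGs: Exact Order and Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery searches for conditioning sets that d-separate pairs of nodes. Consider a random DAG on $n$ ordered nodes with edge probability $p$, and a conditioning set that contains each node with probability $q$. Feigenbaum et al. gave an upper bound on the probability that this set d-separates two nonadjacent nodes. Their bound tends to $0$ only when $p\gg n^{-1/2}$. We determine the probability up to a constant factor, for every fixed $q$, every pair of nodes, and every $p$ bounded away from $1$. In a wide range of parameters we determine it up to a factor $1+o(1)$. It tends to $0$ exactly when $np\to\infty$. When $np$ converges we compute its limit, and find a phase transition at an explicit critical average degree. We also show that the smallest set d-separating nodes $i<j$ has size $(1+o(1))pj$ once $pj\gg\log j$. As a result, the PC Algorithm has low precision or superpolynomial running time whenever $np\gg\log n$.

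## 1 Introduction

Two nodes of a directed acyclic graph (DAG) are nonadjacent exactly when some set of other nodes *d-separates* them (Definition 1). Constraint-based methods, such as the PC and SGS Algorithms [14, 15], recover a causal graph by asking an oracle about candidate sets. Their cost therefore depends on how common d-separating sets are.

Feigenbaum et al. [6] studied this question in a random DAG on the nodes $1,\dots,n$, in which each forward edge is present with probability $p$. Let $P$ be the probability that nonadjacent nodes $i<j$ are d-separated by a set containing each other node independently with probability $q$. Their main bound [6, Theorem 2] is

$$P\le \big(1-(1-q)p^2\big)^{j-2}\,(1-qp^2)^{n-j}. \tag{1}$$

Its proof uses only paths of length $2$. In this paper we account for all paths, and obtain matching upper and lower bounds:

1. **Exact order** (Theorem 1). We determine $P$ up to a constant factor, uniformly in $n,i,j$ and in $p$ bounded away from $1$. For $p=q=\frac12$, where (1) gives $(7/8)^{n-2}$, the true order is $(n-j+1)(3/4)^j2^{-(n-j)}$. If $q$ is fixed, $p\to0$, and $p(j-i)$ and $p(n-j)$ tend to infinity, then
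$$P\sim\frac{\big(1-(1-q)p\big)^{j-2}(1-p)^{n-j+1}}{q-p}.$$

2. **Smallest separating set** (Theorem 2). When $pj\gg\log j$, its size is $(1+o(1))pj$ with high probability. The previous lower bound was $0.5p^2(j-2)$ [6, Theorem 3].

3. **Phase transition** (Theorem 3). When $np\to\mu$, we find the limit of $P$. It equals $1$ up to an explicit critical value $\mu_*(q)$ and is less than $1$ beyond it.

Section 2 sets up the model. Section 3 proves the first two results. Section 4 presents the phase transition and the consequences for algorithms, and Section 5 concludes. The appendix contains the proofs of Theorem 3 and of the corollaries.

### 1.1 Related Work

The closest work is [6], whose model and questions we adopt. We use the theorem numbers of its arXiv version, and we know of no later improvement of (1). A separate line of work counts the oracle calls needed by adaptive algorithms. Franquesa Monés, Zhang and Uhler [7] show that $n^{O(s)}$ calls suffice and $2^{\Omega(s)}$ are necessary, where $s$ is the size of the largest undirected clique of the essential graph. These results do not estimate $P$.

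The random DAG goes back to Barak and Erdős [2]. Simon, Crippa and Collenberg [13] found the distribution of the number of descendants of a node, which we use in Lemma 2. Reachability by directed paths has a phase transition near $p=\log n/n$ [3, 10]. The transition for d-separation by a random set occurs at the smaller scale $1/n$.

We use several known tools. The reformulation of d-separation as disconnection is from Lauritzen et al. [9] and Darwiche [5]. Lemma 5 adapts the classical counting of small components by spanning trees. The two-state exploration behind Theorem 3 is modeled on Shachter's Bayes-ball [12]. Its analysis follows the branching process approach of Bollobás, Janson and Riordan [4] and the sprinkling method of Ajtai, Komlós and Szemerédi [1].

## 2 Setup and Definitions

Let $V=\{1,\dots,n\}$. Fix two *endpoints* $i<j$, and put $V_{i,j}=V\setminus\{i,j\}$. In the random DAG $G$, each edge $u\to v$ with $u<v$ is present independently with probability $p$. Unless stated otherwise, we condition on the absence of $i\to j$. The set $Z$ contains each node of $V_{i,j}$ with probability $q$, independently of everything else. Our $p$ and $q$ are the $p_1$ and $p_2$ of [6].

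**Definition 1 (D-separation [11]).** An interior node of a path is a *collider* if both of its path edges point to it. A path is *blocked* by $Z$ if it has an interior noncollider in $Z$, or a collider that is outside $Z$ and has no descendant in $Z$. The set $Z$ *d-separates* $i$ and $j$ if it blocks all paths between them. We denote this event by $\mathrm{Sep}$, and write $P=\mathbb P(\mathrm{Sep})$.

**Definition 2 (Active graph).** Let $W$ consist of $Z\cup\{i,j\}$ and all ancestors of these nodes. The *active graph* $H$ is the undirected graph on $W$ formed by the edges $u\to v$ of $G$ with $u\notin Z$ and $v\in W$. An endpoint is *isolated* if it has no edge in $H$. It is *lonely* if it is the only node outside $Z$ in its component of $H$.

No edge of $H$ joins two nodes of $Z$, and every edge of $G$ inside $W\setminus Z$ belongs to $H$.

**Lemma 1 ([5, 9]).** *$Z$ d-separates $i$ and $j$ if and only if they lie in different components of $H$.*

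*Proof.* By [9], d-separation is equivalent to separation by $Z$ in the moral graph on $W$. In that graph, two nodes are joined if they are adjacent in $G$ or have a common child in $W$. The ends of a moral edge outside $Z$ are connected in $H$. Conversely, a node of $Z$ on an $H$-path from $i$ to $j$ is a common child of its two neighbors on the path. Skipping these nodes gives a moral path avoiding $Z$. ∎

In particular, the parents of $j$ always form a d-separating set, since they leave $j$ isolated.

## 3 Bounds on the Probability of D-Separation

We start with an informal picture. There are two cheap ways for d-separation to occur. In the first, $j$ is isolated: its parents are in $Z$ and none of its descendants are. In the second, $Z$ contains every node of $V_{i,j}$ up to some point beyond $j$, so that up to that point only common children must be avoided. We show that all other ways together contribute at most a constant multiple of these two. For small $p$ we do so by counting small components of $H$. For larger $p$ we reveal the nodes in order and record which side of the separation each one takes.

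### 3.1 Preliminaries

Fix $0<\eta\le\frac12$, and assume

$$\eta\le q\le1-\eta,\qquad 0<p\le1-\eta. \tag{2}$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\eta$ and may change from line to line. Write

$$r=1-p,\quad \bar q=1-q,\quad m=n-j,\quad a=1-\bar qp=q+\bar qr,\quad b=q(1-p^2).$$

Let $h_\ell$ be the sum of all monomials of degree $\ell$ in its arguments, so that $h_\ell(x,y)=\sum_{k=0}^\ell x^ky^{\ell-k}$. Summing a geometric series gives, for nonnegative arguments,

$$h_\ell(x,y,\dots)\le h_\ell(y,\dots)/\epsilon\qquad\text{if }x\le(1-\epsilon)y. \tag{3}$$

The two mechanisms above correspond to the quantities

$$L=a^{j-2}F_m,\qquad M=q^{j-2}\,h_m(b,r,\bar q),\qquad\text{where}\quad F_\ell=\sum_{k=0}^{\ell}\bar q^{\,k}r^{\ell-k}\prod_{t=\ell-k+1}^{\ell}(1-r^t).$$

**Lemma 2.** *In a random DAG on $\ell+1$ nodes, the first node has exactly $k$ proper descendants with probability*
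$$\pi_\ell(k)=r^{\ell-k}\prod_{t=\ell-k+1}^{\ell}(1-r^t).$$
*If each of the other nodes is placed in $Z$ with probability $q$, then the first node has no descendant in $Z$ with probability $F_\ell$. Moreover,*
$$\max\{r^\ell,\ c\,h_\ell(r,\bar q)\}\le F_\ell\le h_\ell(r,\bar q),$$
*and $F_\ell\le2r^\ell/q$ if $p\le q/2$.*

*Proof.* The formula for $\pi_\ell$ is from [13]. It follows by induction from
$$\pi_{\ell+1}(k)=r^{k+1}\pi_\ell(k)+(1-r^k)\pi_\ell(k-1).$$
The probability of having no descendant in $Z$ is then $\sum_k\bar q^k\pi_\ell(k)=F_\ell$. The bounds $r^\ell\le F_\ell\le h_\ell(r,\bar q)$ are immediate. If $p\le q/2$, then $h_\ell(r,\bar q)\le r^{\ell+1}/(q-p)\le2r^\ell/q$. If $p>q/2$, then $\prod_{t\ge1}(1-r^t)\ge c$. In both cases $F_\ell\ge c\,h_\ell(r,\bar q)$. ∎

Since $r^{\bar q}\le a$, we also have

$$L\ge a^{j-2}r^m\ge r^{\bar qj+m}\ge r^n. \tag{4}$$

**Lemma 3.** *The node $j$ is isolated with probability exactly $L$, and $P\ge\max\{L,cM\}$.*

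*Proof.* The node $j$ is isolated if and only if all its parents are in $Z$ and none of its descendants are. These events are independent, with probabilities $a^{j-2}$ and $F_m$.

For $0\le t\le m$, let $\mathcal E_t$ be the event that:

- all nodes of $V_{i,j}$ up to $j+t$ are in $Z$, and none is a common child of $i$ and $j$;
- if $t<m$, then $j+t+1$ is neither in $Z$ nor a child of $j$, and $j$ has no descendant in $Z$ in the graph induced on $\{j\}\cup\{j+t+2,\dots,n\}$.

On $\mathcal E_t$, the component of $j$ in $H$ consists of $j$ and its children up to $j+t$. So $\mathrm{Sep}$ holds. These events are disjoint, and $\mathbb P(\mathcal E_m)=q^{j-2}b^m$. For $t<m$, Lemma 2 and $h_{\ell+1}(r,\bar q)\le2h_\ell(r,\bar q)$ give
$$\mathbb P(\mathcal E_t)=q^{j-2}b^t\,\bar qr\,F_{m-t-1}\ge c\,q^{j-2}b^t\,h_{m-t}(r,\bar q).$$
Summing over $t$ gives $P\ge cM$. ∎

The next two lemmas give the upper bound for small $p$.

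**Lemma 4.** *If $p\le\eta/2$, then*
$$\mathbb P(j\text{ is lonely})\le(1+Ce^{-cpj})L,\qquad \mathbb P(i\text{ is lonely})\le Ce^{-cp(j-i)}L.$$

*Proof.* Let $x$ be an endpoint. Let $V^-$ and $V^+$ be the parts of $V_{i,j}$ before and after $x$. Suppose $x$ is lonely, and let $T\subseteq V^+$ be its set of children in $Z$. Then:

- (a) $T\subseteq Z$, and $x$ points to all of $T$;
- (b) no node of $V^-\setminus Z$ points to $T\cup\{x\}$;
- (c) no node of $V^+\setminus Z$ points to $T$;
- (d) $x$ has no descendant in $Z$ in the graph induced on $\{x\}\cup(V^+\setminus T)$.

For (d), the first step of an offending path would be a child of $x$ in $W\setminus Z$.

Fix $T$. Given $Z$, the four conditions concern disjoint sets of edges. Averaged over $Z\cap V^-$, condition (b) has probability $(q+\bar qr^{|T|+1})^{|V^-|}$.

Let $\nu(v)$ count the nodes of $V^+\setminus Z$ before $v$. Given $Z$, condition (c) has probability $\prod_{v\in T}r^{\nu(v)}$, which increases with $Z$. The conditional probability of (d) decreases with $Z$, and its mean is $F_{|V^+|-|T|}\le Cr^{|V^+|-|T|}$. By Harris's inequality [8], an increasing and a decreasing function of independent bits are nonpositively correlated. Applying it to $Z\cap(V^+\setminus T)$, we see that (a)–(d) have probability at most

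$$C\,(q+\bar qr^{|T|+1})^{|V^-|}\;r^{|V^+|}\;\mathbb E\prod_{v\in T}\mathbf 1_{v\in Z}\,p\,r^{\nu(v)-1}. \tag{5}$$

We now sum the last expectation over $T$. Extend $V^+$ to an infinite sequence of nodes. The numbers of nodes of $Z$ with $\nu=0,1,2,\dots$ are then independent geometric variables, so the sum is
$$\mathbb E\prod_{v\in Z\cap V^+}\big(1+pr^{\nu(v)-1}\big)\le\prod_{t\ge0}\Big(1-\frac{qp\,r^{t-1}}{\bar q}\Big)^{-1}\le e^{2q/(r\bar q)}\le C.$$
Here we used $qp/(r\bar q)\le\frac12$.

If $x=j$ and $T=\emptyset$, then $j$ is isolated, which has probability $L$. By (5), the nonempty sets $T$ contribute at most $C(q+\bar qr^2)^{j-2}r^m$. If $x=i$, all sets $T$ together contribute at most $Ca^{i-1}r^{n-i-1}$. Both claims now follow from (4), because $(q+\bar qr^2)/a$ and $r/a$ are at most $e^{-cp}$. ∎

**Lemma 5.** *There are constants $p_*\in(0,\eta/2]$ and $C_0$, depending only on $\eta$, such that for $C_0/n\le p\le p_*$,*
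$$\mathbb P(\mathrm{Sep},\text{ and neither endpoint is lonely})\le Ce^{-cnp}L.$$

*Proof.* Put $\epsilon=\eta^2/100$ and $\delta=\eta\epsilon/4$. We take $C_0$ large, so $n$ is large too. Consider two events:

- (G1) every interval $I\subseteq V$ satisfies $\big||Z\cap I|-q|I|\big|\le\delta n$;
- (G2) any two disjoint sets of at least $\delta n$ nodes each are joined by an edge.

The second fails with probability at most $4^nr^{\delta^2n^2-1}\le e^{-n}$. Together with Hoeffding's inequality, this shows that both hold except with probability $Ce^{-c_1n}$, where $c_1>0$ depends only on $\eta$. Let $p_*=\min\{\eta/2,c_1/3\}$. Since $L\ge e^{-2np}$ by (4), the exceptional probability is at most $Ce^{-np}L$.

*One component is small.* Assume (G1), (G2) and $\mathrm{Sep}$. By (G2), the $H$-component $X$ of some endpoint $x$ has $|X\setminus Z|<\delta n$. By (G1), at least $2\delta n$ of the first $\lfloor\epsilon n\rfloor$ nodes are outside $Z$. So at least $\delta n$ of them are outside $Z\cup X$, and none of these points to $X$. By (G2), fewer than $\delta n$ nodes of $X$ lie beyond $\epsilon n$. Hence $|X|\le2\epsilon n$, and at least $\delta n$ of the last $\lfloor\epsilon n\rfloor$ nodes are in $Z\setminus X$.

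Let $R_X$ be the set of nodes outside $X$ with a child in $Z\setminus X$. By (G2) again,
$$|R_X|\ge n-|X|-\epsilon n-\delta n\ge(1-4\epsilon)n.$$
Note that $R_X\subseteq W\setminus X$, and that $R_X$ depends only on $Z$ and $G-X$.

*The cost of a given component.* Fix $Z$ satisfying (G1), and a set $X\ni x$ with $|X|\le2\epsilon n$. Condition on a value of $G-X$ with $|R_X|\ge(1-4\epsilon)n$. If $X$ is a component of $H$, then no edge points from $V\setminus(Z\cup X)$ to $X$, and none points from $X\setminus Z$ to $R_X$.

This forbids at least $\bar qv-3\epsilon n$ random edges into each $v\in X$. It also forbids at least $n-v-5\epsilon n$ random edges out of each $v\in X\setminus Z$. All these edges are distinct, since each has exactly one end in $X$. Define
$$\omega_v=r^{\,n-qv-8\epsilon n}\quad(v\notin Z),\qquad \omega_v=r^{\max\{\bar qv-3\epsilon n,\,0\}}\quad(v\in Z).$$
The probability that $X$ is a component containing a given spanning tree is then at most $p^{|X|-1}\prod_{v\in X}\omega_v$.

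*Summing over components.* Put $\xi=p\sum_{v\notin Z}\omega_v$ and $\zeta=p\sum_{v\in Z}\omega_v$. Comparison with an integral gives $\zeta\le(3\epsilon np+1)/\bar q$. By (4) and our choice of $\epsilon$,
$$\xi\le np\,e^{-0.96\eta np},\qquad e\zeta\le0.09\eta np+C,\qquad \omega_x\le\omega_j\le e^{0.08\eta np}L.$$

Suppose $X\setminus\{x\}$ has $s$ nodes outside $Z$ and $t$ nodes in $Z$. If $x$ is not lonely, then $s\ge1$. At most $(s+t)^s(s+1)^t$ trees on $X$ have no edge inside $Z$, as we see by letting each node choose its neighbor toward $x$. Since $(s+t)^s/s!\le e^{s+t}$, the union bound is at most
$$\omega_x\sum_{s\ge1}\sum_{t\ge0}\frac{\xi^s\zeta^t}{s!\,t!}(s+t)^s(s+1)^t\le\omega_x\,e^{e\zeta}\sum_{s\ge1}\big(e\xi e^{e\zeta}\big)^s.$$
For large $C_0$ we have $e\xi e^{e\zeta}\le e^{-\eta np/2}\le\frac12$, so this is at most $Ce^{-\eta np/4}L$. Summing over the two choices of $x$ finishes the proof. ∎

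The last lemma covers the remaining densities.

**Lemma 6.** *If $p_*\le p\le1-\eta$, then*
$$\mathbb P(\mathrm{Sep},\text{ and $j$ is not isolated})\le Ce^{-c(j-i)}L+CM.$$

*Proof.* *Step 1: labelings.* Consider labelings of $V$ by the letters $\mathsf A,\mathsf B,\mathsf Z,\mathsf D$ in which $i$ gets $\mathsf A$ and $j$ gets $\mathsf B$. Call a labeling *valid* if:

- the $\mathsf Z$-nodes are exactly the nodes of $Z$;
- no edge joins an $\mathsf A$-node and a $\mathsf B$-node;
- no $\mathsf Z$-node has both an $\mathsf A$-parent and a $\mathsf B$-parent;
- every child of a $\mathsf D$-node is a $\mathsf D$-node.

Call it *nontrivial* if it has a second $\mathsf B$-node, or if $j$ has a child labeled $\mathsf Z$.

On the event in the lemma, a valid nontrivial labeling exists. Label $Z$ by $\mathsf Z$ and $V\setminus W$ by $\mathsf D$. Label the rest of the $H$-component of $j$ by $\mathsf B$, and all remaining nodes by $\mathsf A$. We take a union bound over labelings.

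Different nodes have independent incoming edges, so the probability that a labeling is valid is a product over nodes. A node of $V_{i,j}$ preceded by $\alpha$, $\beta$ and $d$ nodes labeled $\mathsf A$, $\mathsf B$ and $\mathsf D$ contributes the following factor.

| Label | $\mathsf A$ | $\mathsf B$ | $\mathsf Z$ | $\mathsf D$ |
|---|---|---|---|---|
| Factor | $\bar qr^{\beta+d}$ | $\bar qr^{\alpha+d}$ | $qr^d(r^\alpha+r^\beta-r^{\alpha+\beta})$ | $\bar q$ |

In the same notation, $i$ contributes $r^{\beta+d}$ and $j$ contributes $r^{\alpha-1+d}$. We call a product of these factors a *weight*.

An *inversion* is a pair consisting of a $\mathsf D$ and a later letter other than $\mathsf D$. Each inversion costs a factor $r$. The ways of inserting a given number of $\mathsf D$'s into a given $\mathsf D$-free word correspond to distinct integer partitions, whose sizes are the numbers of inversions. Summing over these insertions therefore gives

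$$\sum r^{\#\text{inversions}}\le\prod_{t\ge1}(1-r^t)^{-1}\le C. \tag{6}$$

*Step 2: the nodes after $j$.* Here $\alpha,\beta\ge1$. Put $k=\alpha+\beta-2$. By convexity, $r^\alpha+r^\beta\le r+r^{k+1}$. So when $d=0$, the factor of $\mathsf Z$ is at most $z_k$, and the factors of $\mathsf A$ and $\mathsf B$ sum to at most $y_k$, where
$$z_k=q(r+pr^{k+1}),\qquad y_k=\bar q(r+r^{k+1}).$$
The total weight of the $\mathsf D$-free continuations of length $\ell$ is thus at most $\tau_\ell(k)$, defined by
$$\tau_0(k)=1,\qquad \tau_{\ell+1}(k)=z_k\tau_\ell(k)+y_k\tau_\ell(k+1).$$

Note that $z_0=b$ and that $z_k$ decreases to $qr$. Put $b'=(z_0+z_1)/2$, so that $z_1+c\le b'\le b-c$. Choose a constant $k_0\ge2$ with $z_{k_0}\le r-\bar qr/2$. We claim that

$$\tau_\ell(k)\le\begin{cases}(1+Cr^k)\,r^\ell,& k\ge k_0,\\ C\,(r^\ell+b'^{\,\ell}),& k\ge1,\\ C\,h_\ell(b,r),& k=0.\end{cases} \tag{7}$$

For $\lambda\ge r$ and all $k$ with $z_k<\lambda$, put
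$$g_k=\prod_{t\ge k}\max\{1,\ y_t/(\lambda-z_t)\}.$$
The product converges, since $y_t/(r-z_t)\le1+Cr^t$ for $t\ge k_0$. We have $g_k\ge1$ and $z_kg_k+y_kg_{k+1}\le\lambda g_k$. Induction on $\ell$ gives $\tau_\ell(k)\le g_k\lambda^\ell$.

The choices $\lambda=r$ and $\lambda=\max\{r,b'\}$ prove the first two lines of (7). The third follows from the second, from (3), and from
$$\tau_\ell(0)=b^\ell+y_0\sum_{t<\ell}b^t\tau_{\ell-1-t}(1).$$
In particular, $\tau_\ell(k)\le C$ for all $k$ and $\ell$.

From now on, $\alpha,\beta,d,k$ refer to the *prefix*, meaning the labels of $1,\dots,j$. If $\beta=1$, we may discard the trivial outcomes, in which there is no later $\mathsf B$ and $j$ has no $\mathsf Z$-child. Among $\mathsf D$-free continuations of length $\ell$, these have weight exactly $(\bar qr+qr)^\ell=r^\ell$. Reinserting the $\mathsf D$'s and using (6), we bound the probability in the lemma by $C\sum_{\ell=0}^m\bar q^{\,m-\ell}\Sigma_\ell$, where
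$$\Sigma_\ell=\sum_{\text{prefixes}}\text{weight}\cdot r^{d\ell}\big(\tau_\ell(k)-\mathbf 1_{\beta=1}r^\ell\big).$$
By Lemma 2, it suffices to prove

$$\Sigma_\ell\le Ce^{-c(j-i)}a^jr^\ell+Cq^j\,h_\ell(b,r). \tag{8}$$

*Step 3: the prefixes.* The weight of a prefix is at most
$$q^{\,j-2-k-d}\;\bar q^{\,k}\,r^{\alpha\beta-1}\,(\bar qr)^d\;r^{\#\text{inversions}},$$
where we count only inversions inside $V_{i,j}$. The extra factor $r^d$ appears because no $\mathsf D$-node points to $j$. We sum over the positions of the $\mathsf D$'s by (6), and distinguish three cases. Throughout, we use that $q$ and $\bar qr$ are at most $a-c$.

*Case 1: $k<k_0$.* The prefixes with given $k$ and $d$ have total weight at most $Cj^kq^{j-d}(\bar qr)^d$.

- The term $k=d=0$ contributes at most $Cq^jh_\ell(b,r)$.
- The terms with $d\ge1$ contribute at most $Cj^{k_0}\max\{q,\bar qr\}^jr^\ell\le Ce^{-cj}a^jr^\ell$.
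- The terms with $d=0$ and $k\ge1$ contribute at most $Cj^{k_0}q^j(r^\ell+b'^{\,\ell})$.

To handle the last expression, choose $c_2>0$ with $j^{k_0}q^j\le Ce^{-2c_2j}a^j$. This disposes of the term with $r^\ell$. If $r^\ell\ge e^{-c_2j}$, it also gives $j^{k_0}q^jb'^{\,\ell}\le Ce^{-c_2j}a^jr^\ell$. Otherwise $\ell\ge cj$, and then $j^{k_0}b'^{\,\ell}\le Cb^\ell\le Ch_\ell(b,r)$.

*Case 2: $k\ge k_0$ and $\alpha\ge2$.* Write $\beta=s+1$, so that $0\le s<k$ and $\alpha\beta-1=k+s(k-s)$. By (7), the bracket in $\Sigma_\ell$ is at most $Cr^{k+\ell}$ when $s=0$, and at most $Cr^\ell$ otherwise. Also,
$$r^k+\sum_{s=1}^{k-1}\binom ks r^{s(k-s)}\le r^k+2\sum_{1\le s\le k/2}\big(kr^{k/2}\big)^s\le Cr^{k/3}.$$
Summing over the positions of the $k$ letters $\mathsf A$ and $\mathsf B$, we find that this case contributes at most
$$Cr^\ell\sum_{d=0}^{j-2}(\bar qr)^d\big(q+\bar qr^{4/3}\big)^{j-2-d}\le Ce^{-cj}a^jr^\ell.$$

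*Case 3: $k\ge k_0$ and $\alpha=1$.* Each $\mathsf B$ before $j$ costs $\bar qr$, because it is not adjacent to $i$. Each $\mathsf D$ also costs $\bar qr$. By (6) and (3), the nodes before $i$ contribute at most $Ch_{i-1}(\bar qr,a)\le Ca^{i}$.

Between $i$ and $j$, a $\mathsf Z$ that comes after some $\mathsf B$ has factor at most $b$. So the $\mathsf D$-free words of length $t$ in this stretch have total weight at most $h_t(q,b+\bar qr)$. By (6), the whole stretch contributes at most $Ch_{j-i-1}(\bar qr,q,b+\bar qr)$. Since $b+\bar qr=a-qp^2$, all three arguments are at most $a-c$. As $\tau_\ell(k)\le Cr^\ell$, this case contributes at most $Ce^{-c(j-i)}a^jr^\ell$.

The three cases together prove (8). ∎

### 3.2 Bounds

We can now replace (1) by a two-sided estimate.

**Theorem 1.** *Assume (2). There are $c,C>0$, depending only on $\eta$, such that for all $1\le i<j\le n$,*
$$\max\{L,\,cM\}\ \le\ P\ \le\ \big(1+Ce^{-cp(j-i)}\big)L+CM.$$
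*In particular, with constants depending only on $\eta$,*
$$P=\Theta\Big(\big(1-(1-q)p\big)^{j}\,h_{n-j}(1-p,\,1-q)\;+\;q^{j}\,h_{n-j}\big(q(1-p^2),\,1-p,\,1-q\big)\Big).$$

*Proof.* The lower bound is Lemma 3. The upper bound follows from Lemmas 3 and 6 if $p\ge p_*$, and from Lemmas 4 and 5 if $C_0/n\le p\le p_*$. In the remaining case, $np\le C_0$ and $L\ge e^{-2C_0}$ by (4), so the upper bound exceeds $1$ for large $C$. The last statement follows from Lemma 2. ∎

The estimate takes simpler forms in the main regimes.

**Corollary 1.** *Assume (2).*

1. *We have $e^{-Cnp}\le P\le Ce^{-cnp}$. So $P\to0$ if and only if $np\to\infty$.*
2. *If $q(1+p)\le1-\eta$, then $P=\big(1+O(e^{-cp(j-i)})\big)L$. If in addition $p\le q-\eta$, $p(j-i)\to\infty$ and $p(n-j)\to\infty$, then $P\sim a^{j-2}r^{m+1}/(q-p)$.*
3. *If $p$ and $q$ are fixed and $j/n\to y\in[0,1]$, then*
$$P^{1/n}\to\max\Big\{\big(1-(1-q)p\big)^{y}\big(1-\min\{p,q\}\big)^{1-y},\ \ q\,(1-p^2)^{1-y}\Big\}.$$

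For small enough $\eta$, the first hypothesis of part 2 covers every fixed $p$ when $q\le\frac12$, and every fixed $q$ when $p\to0$. Since $q<a<1-\bar qp^2$ and $\max\{r,\bar q,b\}<1-qp^2$, the bound (1) is too large by an exponential factor for all fixed $p$ and $q$.

Our second bound concerns all conditioning sets at once, and does not need (2). Let $\sigma$ be the smallest size of a set that d-separates $i$ and $j$.

**Theorem 2.** *For $0<\epsilon<1$ there are $c,C>0$, depending only on $\epsilon$, such that $pj\ge C\log j$ implies*
$$\mathbb P\big((1-\epsilon)pj<\sigma<(1+\epsilon)pj\big)\ge1-Ce^{-cpj}.$$
*The order $\log j$ is necessary: if $pj\le(\frac12-\epsilon)\log j$ and $j\to\infty$, then $\mathbb P(\sigma=0)\to1$.*

*Proof.* The parents of $j$ form a d-separating set, so Chernoff's bound gives the upper estimate on $\sigma$.

For the lower estimate, let $X=\{v\in V_{i,j}:v\le(1-\epsilon/3)j\}$. Each $v\in X$ has $\ell\ge\epsilon j/3-2$ nodes of $V_{i,j}$ between itself and $j$. By Lemma 2, it fails to be an ancestor of $j$ with probability at most
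$$\sum_k\pi_\ell(k)r^{k+1}\le(\ell+1)r^{\ell+1}.$$
A union bound and Chernoff's bound now show that, except with probability $Ce^{-cpj}$:

- all nodes of $X$ are ancestors of $j$;
- each endpoint has at least $(1-2\epsilon/3)pj$ neighbors in $X$.

Suppose these hold and some $Z$ with $|Z|\le(1-\epsilon)pj$ is d-separating. Since $X\subseteq W$, Lemma 1 splits $X\setminus Z$ into two parts with no edge between them, one containing the neighbors of $i$ and the other those of $j$. Each part has at least $\epsilon pj/3$ nodes, and the larger has at least $\epsilon j/4$. A union bound over $Z\cap X$ and the smaller part shows that such a split exists with probability at most
$$j^{pj}\sum_{s\ge\epsilon pj/3}\big(je^{-\epsilon pj/4}\big)^s\le2\exp\big(pj\log j-\epsilon^2(pj)^2/24\big)\le2e^{-pj}.$$

For the last statement, the empty set blocks every path with a collider. The expected number of directed paths from $u$ to $v$ is at most $p(1+p)^{v-u-1}$. So the expected number of collider-free paths between $i$ and $j$ is at most $pe^{pj}+jp^2e^{2pj}$, which tends to $0$. ∎

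## 4 Analysis of Constraint-Based Methods

The algorithmic conclusions of [6] are drawn for $p$ bounded away from $0$, and graphs with $p\to0$ are there called extremely sparse. We first locate the point in that range at which random conditioning sets begin to fail. We then turn to the algorithms.

### 4.1 Extreme Sparsity

By Corollary 1, the transition takes place at bounded average degree. Fix $0<q<1$, and put
$$w(s)=\frac{qe^s}{\bar q+qe^s}.$$
Let $\mu_*=\mu_*(q)$ be the first positive zero of the solution of

$$\phi''=\bar q\,(\bar q-w)\,\phi,\qquad\phi(0)=1,\quad\phi'(0)=-\bar q. \tag{9}$$

This zero exists by Sturm comparison, since $\bar q(\bar q-w(s))\to-q\bar q<0$. For $\mu>0$, consider the following system on $[0,\mu]$:

$$-U'=\bar q\,(1-e^{-U-D}),\qquad D'=w\,(1-e^{-U})+\bar q\,e^{-U}(1-e^{-D}),\qquad U(\mu)=D(0)=0. \tag{10}$$

**Theorem 3.** *Suppose that $n\to\infty$, $np\to\mu\in(0,\infty)$, $p(n-i)\to x$ and $p(n-j)\to y$.*

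1. *If $\mu\le\mu_*$, then $P\to1$.*
2. *If $\mu>\mu_*$, then (10) has exactly one nonzero nonnegative solution. The function $\theta_\mu=1-e^{-U-D}$ is positive on $[0,\mu]$, and*
$$P\to1-\theta_\mu(x)\,\theta_\mu(y).$$

Numerically, $\mu_*(\frac12)\approx1.87$. Up to that average degree, a uniformly random conditioning set d-separates a given pair with probability tending to $1$. This is so even though the skeleton of $G$ has a giant component as soon as the average degree exceeds $1$.

### 4.2 Precision and the Algorithms Considered

We follow the definitions of [6]. The methods considered start from the complete graph and delete an edge only after the oracle confirms a d-separating set. The *precision* on a pair is the probability that its edge is deleted, given that the pair is nonadjacent in $G$.

For each pair, *PC* with parameter $C_{\max}$ tests the subsets of size at most $C_{\max}$ of either node's other current neighbors. *UniformSGS* tests all subsets of $V_{i,j}$ in uniformly random order. Both stop working on a pair at the first success.

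### 4.3 Performance

Theorem 2 extends the dichotomy of [6, Theorem 6] from constant density to all densities well above $\log n/n$.

**Corollary 2.** *Fix $0<\gamma<1$, and suppose $np/\log n\to\infty$.*

1. *Any of these methods that uses only conditioning sets of size at most $\gamma np/2$ has precision $e^{-\Omega(np)}$ on every pair with $j\ge\gamma n$.*
2. *If $C_{\max}>\gamma np/2$, then given that a pair is adjacent, PC makes $2^{\Omega(np)}=n^{\omega(1)}$ oracle calls on it with probability $1-e^{-\Omega(np)}$.*

For UniformSGS, [6, Theorem 7] bounds the expected number of calls on a nonadjacent pair from below by roughly $(2/(2-p^2))^n$. Theorem 1 replaces $p^2$ by $p$, and also bounds the lower tail.

**Corollary 3.** *Let $p\le1-\eta$, and let $N$ be the number of oracle calls that UniformSGS makes on a nonadjacent pair. Then, for every $t\ge0$,*
$$\mathbb P(N\le t)\le Ct\,(1-p/2)^n,\qquad\text{and}\qquad \mathbb E N\ge c\Big(\frac{2}{2-p}\Big)^n.$$

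## 5 Conclusion

We determined the order of the probability that a random conditioning set d-separates two nonadjacent nodes of a random DAG. Its logarithm scales with $np$, where paths of length $2$ account only for $np^2$. Its limit drops below $1$ at the average degree $\mu_*(q)$, and it tends to $0$ as soon as the average degree diverges.

Theorem 1 gives the leading constant only when $p(j-i)\to\infty$ and $M=o(L)$. We have not treated $q$ tending to $0$ or $1$, $p$ tending to $1$ in Theorem 1, or the uniformly random sets of fixed size that are also considered in [6].

## Appendix A: Proofs

### Proof of Corollary 1

*Part 1.* By (4), $P\ge r^n\ge e^{-np/\eta}$. Put $\rho=1-\eta p/2$. Then $q,a,r\le\rho$ and $b,\bar q\le(1-\eta/2)\rho$. So (3) gives $L,M\le C\rho^n$.

*Part 2.* We have $b=q(1+p)r\le(1-\eta)r$. By (3) and Lemma 2, $M\le C(q/a)^jL\le Ce^{-cj}L$, which proves the first claim. For the second, $\bar q/r\le1-\eta$, and $r^{m-k}\to0$ for each fixed $k$. Dominated convergence gives $F_m/r^m=\sum_{k\ge0}(\bar q/r)^k+o(1)=r/(q-p)+o(1)$.

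*Part 3.* With at most three arguments, $h_m$ is within a factor $(m+1)^2$ of the $m$-th power of its largest argument. Apply this in Theorem 1 and use $q<a$. ∎

### Proof of Theorem 3

We first analyze (10). Put $\Lambda(s)=\int_0^sw=\log(\bar q+qe^s)$, so that $w=1-\bar qe^{-\Lambda}$. Let $\mathcal K$ be the set of measurable pairs $(u,d)$ on $[0,\mu]$ with $0\le u\le\bar q$ and $0\le d\le w$. For such a pair, put
$$U(s)=\int_s^\mu u,\qquad D(s)=\int_0^sd,\qquad \Phi(u,d)=(f_1,f_2),$$
where $f_1$ and $f_2$ are the two right-hand sides in (10). Whenever $D\le\Lambda$,

$$\frac{\partial f_2}{\partial U}=w-f_2=e^{-U}\big(w-\bar q+\bar qe^{-D}\big)\ge qe^{-U}>0. \tag{11}$$

So $\Phi$ is monotone and maps $\mathcal K$ to itself. By (11), a nonnegative solution of (10) has $(\Lambda-D)'>0$ wherever $D\le\Lambda$, and hence $D\le\Lambda$ throughout. Nonnegative solutions of (10) therefore correspond to fixed points of $\Phi$ in $\mathcal K$.

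The iterates $\Phi^k(\bar q,w)$ decrease to a fixed point $g_\mu$. It dominates every $g\in\mathcal K$ with $\Phi g\ge g$. For every $\mu>0$, we define $\theta_\mu=1-e^{-U-D}$ using $g_\mu$.

**Lemma 7.** *If $\mu\le\mu_*$, then $g_\mu=0$. If $\mu>\mu_*$, then $g_\mu$ is the only nonzero fixed point, and $\theta_\mu>0$. In that case $\theta_{\mu'}(s\mu'/\mu)\to\theta_\mu(s)$ as $\mu'\uparrow\mu$, for each $s\in[0,\mu]$.*

*Proof.* *Positivity.* A fixed point $(u,d)$ is continuous. If it is nonzero, then $U(0)>0$ or $D(\mu)>0$. The latter gives $u(\mu)>0$, and so implies the former. The former gives $d(0)>0$, so $D>0$ on $(0,\mu]$. Thus $U+D$, $u$ and $d$ are positive everywhere.

*The case $\mu\le\mu_*$.* With $\psi=-\phi-\phi'/\bar q$, equation (9) becomes

$$-\phi'=\bar q(\phi+\psi),\qquad\psi'=w\phi+\bar q\psi,\qquad\phi(0)=1,\quad\psi(0)=0. \tag{12}$$

Both $\phi$ and $\psi$ are positive on $(0,\mu_*)$. A nonzero fixed point would satisfy $u<\bar q(U+D)$ and $d\le wU+\bar qD$. Then $J=\phi D-\psi U$ would satisfy
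$$J'=\phi\,(d-wU-\bar qD)+\psi\,\big(u-\bar q(U+D)\big)<0\quad\text{on }(0,\mu).$$
This contradicts $J(0)=0$ and $J(\mu)=\phi(\mu)D(\mu)\ge0$.

*Existence for $\mu>\mu_*$.* Multiply the right-hand sides of the two differential equations in (12) by $\rho<1$, and call the solution $(\phi_\rho,\psi_\rho)$. The zero $\mu_*$ of $\phi$ is simple. So for $\rho$ near $1$, the function $\phi_\rho$ has a first zero $\mu_0<\mu$.

Let $g=\epsilon(-\phi_\rho',\psi_\rho')$ on $[0,\mu_0]$, and $g=0$ elsewhere. For small $\epsilon>0$ we have $g\in\mathcal K$, and $(U,D)=\epsilon(\phi_\rho,\psi_\rho)$ on $[0,\mu_0]$. Since
$$f_1\ge e^{-U-D}\,\bar q(U+D),\qquad f_2\ge e^{-U-D}(wU+\bar qD),$$
we get $\Phi g\ge g$ for small $\epsilon$. Hence $g_\mu\ge g\ne0$.

*Uniqueness.* If $U+D>0$ and $D\le\Lambda$, then $f_1(tU,tD)$ and $f_2(tU,tD)$ are strictly concave in $t\in[0,1]$. This is clear for $f_1$. For $f_2$, by (11), the second derivative is
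$$-e^{-tU}\big[(w-\bar q)U^2+\bar qe^{-tD}(U+D)^2\big]\le-e^{-tU}\big[qU^2+\bar qe^{-tD}D^2\big]<0.$$
Let $g$ be a nonzero fixed point, and let $t\in(0,1]$ be maximal with $tg_\mu\le g$. If $t<1$, then $g\ge\Phi(tg_\mu)>tg_\mu$ in both coordinates on the compact interval $[0,\mu]$. This contradicts maximality, so $g=g_\mu$.

*Continuity.* For $\mu'<\mu$, the extension of $g_{\mu'}$ by zero satisfies $\Phi g_{\mu'}\ge g_{\mu'}$. So $g_{\mu'}$ increases with $\mu'$. Its limit as $\mu'\uparrow\mu$ agrees almost everywhere with a nonzero fixed point, which must be $g_\mu$. The corresponding integrals $U$ and $D$ converge uniformly, which proves the last claim. ∎

We now prove that $1-P\to\theta_\mu(x)\theta_\mu(y)$ for every $\mu>0$. By Lemma 7, this gives both parts of the theorem.

*Step 1: the limiting tree.* Give node $v$ the position $p(n-v)$. Consider a random tree in which the offspring of every node form a Poisson process of rate $1$ on $[0,\mu]$. Offspring at larger positions are parents of the node, and those at smaller positions are children. Each non-root node is in $Z$ independently with probability $q$.

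Take two roots in $G$, either the endpoints or two uniformly random nodes. For fixed $R$, breadth-first exploration and the Poisson approximation to the binomial show that their neighborhoods of radius $R$ converge to those of two independent trees. The convergence includes positions, orientations and membership in $Z$. With probability tending to $1$, the neighborhoods are disjoint and contain no endpoint other than their roots.

This convergence carries over to $H$. Membership of a node in $W$ depends only on the node and its descendants. In the tree, the expected number of directed paths of length $R'$ that start at depth $R$ and lead away from the root is at most $\mu^{R+R'}/R'!$. This tends to $0$ as $R'\to\infty$. So, up to an arbitrarily small error probability, the part of $H$ within distance $R$ of a root is determined by a neighborhood of bounded radius.

*Step 2: long paths in the tree.* Follow edges away from the root. The probability $\tilde w(s)$ that a node at position $s$ is in $Z$, or has a descendant in $Z$ in its own subtree, satisfies $1-\tilde w(s)=\bar q\exp(-\int_0^s\tilde w)$. The unique solution is $\tilde w=w$.

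Call an offspring *$k$-good* if the edge leading to it is in $H$ and continues to an $H$-path with $k$ more edges in its subtree. Let $u_k(s)$ be the probability of this for an offspring at position $s$ that is a parent of a node of $W$. Let $d_k(s)$ be the probability for an offspring that is a child of a node outside $Z$. Both events depend only on the offspring's subtree, and $(u_0,d_0)=(\bar q,w)$. Write $U_k$ and $D_k$ for the corresponding integrals.

A parent is $(k+1)$-good if and only if it is outside $Z$ and has a $k$-good offspring. This has probability $\bar q(1-e^{-U_k-D_k})$.

A child can be $(k+1)$-good in two disjoint ways:

- It is in $W$ and has a $k$-good parent among its offspring. These conditions involve independent parts of its subtree, so the probability is $w(1-e^{-U_k})$.
- It is outside $Z$ and has a $k$-good child, which places it in $W$, but it has no $k$-good parent. The probability is $\bar qe^{-U_k}(1-e^{-D_k})$.

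Thus $(u_k,d_k)=\Phi^k(\bar q,w)$, which decreases to $g_\mu$. An endpoint at position $s$ starts an $H$-path with $k+1$ edges with probability $1-e^{-U_k(s)-D_k(s)}$, and this decreases to $\theta_\mu(s)$.

*Step 3: upper bound on $1-P$.* For fixed $k$, the endpoints are at distance more than $k$ with probability tending to $1$. If they are then connected in $H$, each starts an $H$-path with $k$ edges. Letting $n\to\infty$ and then $k\to\infty$ gives
$$\limsup\,(1-P)\le\theta_\mu(x)\theta_\mu(y).$$
This settles the case $\mu\le\mu_*$.

*Step 4: lower bound on $1-P$.* Let $\mu>\mu_*$, and choose $\epsilon>0$ with $\mu'=\mu-2\epsilon>\mu_*$. Write $G$ as a union of independent random DAGs $G_0,G_1,G_2$, each without the edge $i\to j$. Here $G_1$ and $G_2$ have edge probability $\epsilon/n$, and $G_0$ has edge probability $(\mu'+o(1))/n$.

Let $H_0$ be the active graph of $G_0$, and call its nodes outside $Z$ *open*. Then $H_0\subseteq H$, and every edge of $G$ between open nodes belongs to $H$. Call a component of $H_0$ *large* if it has at least $K$ open nodes. Any component containing a path with $2K$ edges is large.

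Count the nodes outside $Z$ that start an $H_0$-path with $2K$ edges whose first step goes to a child. By Steps 1 and 2, their expected proportion converges to a limit that is at least
$$4\gamma:=\frac1{\mu'}\int_0^{\mu'}\bar q\,(1-e^{-D})>0,$$
where $D$ comes from $g_{\mu'}$. Note that $\gamma$ does not depend on $K$. The variance of the proportion tends to $0$, because two random roots are asymptotically independent. So with probability tending to $1$, large components contain at least $3\gamma n$ open nodes.

Now add the edges of $G_1$ between open nodes. Suppose no resulting component has at least $\gamma n$ open nodes. Then the large components of $H_0$ can be divided into two groups, each with at least $\gamma n$ open nodes, whose open nodes are joined by no edge of $G_1$. There are at most $n/K$ large components, so this has probability at most $2^{n/K}(1-\epsilon/n)^{\gamma^2n^2-1}$. For large $K$, this tends to $0$. So, with probability tending to $1$, we may fix a component $\Gamma$ with at least $\gamma n$ open nodes.

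Finally, add the edges of $G_2$. A given large component outside $\Gamma$ fails to be joined to $\Gamma$ with probability at most $(1-\epsilon/n)^{K\gamma n-1}$. Applying this to the components of $i$ and $j$, and using Steps 1 and 2 for $G_0$, we obtain
$$\liminf\,(1-P)\ge\theta_{\mu'}(x\mu'/\mu)\,\theta_{\mu'}(y\mu'/\mu)-2e^{-\epsilon\gamma K}.$$
Let $K\to\infty$ and then $\epsilon\to0$. By Lemma 7, the right-hand side tends to $\theta_\mu(x)\theta_\mu(y)$. ∎

### Proof of Corollary 2

Part 1 is Theorem 2 with $\epsilon=\frac12$. Part 2 uses the argument of [6, Theorem 6]. PC never deletes a true edge, and no test on an adjacent pair succeeds. By Chernoff's bound, $j$ has at least $\gamma np/2$ neighbors in $V_{i,j}$ with probability $1-e^{-\Omega(np)}$. PC then tests every subset of any $\lfloor\gamma np/2\rfloor$ of them. ∎

### Proof of Corollary 3

Take $q=\frac12$, so that $a=1-p/2\ge\max\{r,\frac{1+\eta}{2}\}$. Corollary 1(2), applied with $\eta/2$, together with (3), gives
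$$P\le Ca^{j}\,h_m(a,\tfrac12)\le Ca^n.$$
Each set in the random order is uniformly distributed, so $\mathbb P(N\le t)\le tP$. It follows that
$$\mathbb EN\ge\sum_{t=0}^\infty\max\{1-tP,0\}\ge\frac1{2P}.\qquad∎$$
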